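# Optimal scheduling for a two-class closed-loop queue with impatience

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closed-loop queue with patient (static) and impatient (mobile) customers models one cell of a mobile network. Under Processor-Sharing, its occupancy has been found to grow like $L=\log(1/(1-\varrho_{\rm tot}))$ as the total load $\varrho_{\rm tot}$ tends to 1. We ask how small the mean occupancy can be made by changing the service discipline, the static load being fixed in $(0,1)$. For exponential, unobserved service requirements, we find the minimum up to an additive constant. In particular,
$$\inf \mathbb E(N+M)\sim \frac{L}{\log L},$$
although neither class alone can do better than order $L$. The same lower bound holds per cell in finite networks of identical cells, even under central control. A local rule attains it when moves are uniform and the number of cells is large enough.

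We then let the static requirements be observed and follow a general law, the mobile ones remaining exponential and unobserved. An explicit recursion gives the order of the minimum if this law has a finite moment of some order $p>1$, and an equivalent if all its moments are finite. The order is $\sqrt L$ for bounded requirements, $\log L/\log\log L$ for exponential ones and $\log^*L$ for power tails.

## 1. Queuing Model and Main Results

This section sets out the closed-loop queue of [11, 12, 14] with its service discipline left free, and asks whether the logarithmic growth found in those papers can be improved. The answer is stated first for this queue and then for finite networks.

### 1.1 Closed-loop queue with a free service discipline

A server of unit capacity receives two independent flows.

- *Static* customers arrive as a Poisson process of rate $\alpha$ and stay until they are served. Their requirements are i.i.d. copies of a variable $S>0$ with mean $1/\mu$.
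- *Mobile* customers arrive as a Poisson process of rate $\beta$. Their requirements are exponential with mean $1/\nu$. Each one leaves after an exponential sojourn time with mean $1/\theta$, unless its service is completed earlier.

Let $N$ and $M$ be the numbers of static and mobile customers present. A *discipline* divides the capacity among them. It may preempt, idle, randomize and use the whole past. It has no knowledge of future arrivals, of remaining sojourn times, or of mobile requirements. It is *size-aware* if it is told each static requirement on arrival, and *size-blind* otherwise. In the size-blind case we always take $S$ exponential, as in [11]. Given the observed past, the remaining static requirements are then independent and exponential with mean $1/\mu$.

A *regime* is a time-stationary evolution under some discipline, with $\mathbb E(N+M)<\infty$. It is *closed-loop* if
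$$\beta=\beta_{\rm ex}+\theta\,\mathbb E M, \tag{1}$$
where $\beta_{\rm ex}$ is the exogenous rate of mobile customers. Equation (1) says that the cell receives as many moving customers as it sends out. The value of $\beta$ therefore depends on the discipline. We set
$$\varrho=\frac\alpha\mu,\quad \varrho_{\rm tot}=\varrho+\frac{\beta_{\rm ex}}\nu,\quad \varepsilon=1-\varrho_{\rm tot},\quad L=\log\frac1\varepsilon,\quad A=\frac\beta\theta,\quad c=\frac\nu\theta .$$

Throughout, $\alpha,\nu,\theta>0$ and the law of $S$ are fixed, with $0<\varrho<1$, and $\beta_{\rm ex}$ increases so that $\varepsilon\downarrow0$. All results are for $\varepsilon$ small enough. The letter $C$ denotes positive constants that depend only on the fixed data.

In any regime, every static customer is eventually served. By Campbell's formula, those with requirement in a set $B$ receive mean capacity $\alpha\mathbb E(S;S\in B)$. By flow balance, the mobile customers receive mean capacity $(\beta-\theta\mathbb EM)/\nu$. Hence
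$$\text{mean unused capacity}=\varepsilon+\frac{\beta_{\rm ex}+\theta\,\mathbb EM-\beta}{\nu}. \tag{2}$$
A closed-loop regime thus leaves mean capacity $\varepsilon$ unused. By (1), it also satisfies $A-c\le \mathbb EM\le A$.

We study $V_{\rm blind}$ and $V_{\rm aware}$, the infima of $\mathbb E(N+M)$ over size-blind and size-aware closed-loop regimes. By Little's law, this amounts to minimizing the mean transfer time.

### 1.2 Two protections against idleness

By (2), the task is to make idleness as rare as $e^{-L}$ with few customers. Neither class does this well alone.

With static customers only and exponential requirements, the best size-blind occupancy is of order $1/\varepsilon$, and the best size-aware one is of order $1/(\varepsilon L)$ [2]. With mobile customers only, $M$ is dominated by a Poisson variable with mean $A$. Then $\varepsilon\ge\mathbb P(M=0)\ge e^{-A}$, so $\mathbb EM\ge L-c$ for every discipline.

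The following heuristic shows why a mixture can do better. Suppose that the server sets $K$ static customers aside and serves them only when nobody else is present. For it to become idle, the mobile customers must first disappear, which has probability about $e^{-A}$. Each of the $K$ customers must then finish before the next mobile arrival, which has probability about $\mu/(\theta A)$. This suggests
$$L\approx A+K\log(\theta A/\mu).$$
Each static customer therefore protects the server more when the mobile flow is intense. We prove that this trade-off can be achieved and cannot be improved.

### 1.3 Main results

**Theorem 1.** *Let $S$ be exponential.*

*(i) We have*
$$V_{\rm blind}=\min_{\sqrt L\le a\le L}\left\{a+\frac{L-a}{\log(\theta a/\mu)}\right\}+O(1), \tag{3}$$
*and consequently*
$$V_{\rm blind}=\frac L{\log L}+\frac{L}{\log^2L}\Big(2\log\log L+1+\log\frac\mu\theta+o(1)\Big). \tag{4}$$

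*(ii) Size-blind closed-loop regimes whose mean occupancy is $V_{\rm blind}+o(L/\log^2L)$ satisfy $\mathbb EN\sim L/\log L$ and $\mathbb EM\sim L/\log^2L$.*

*(iii) Let $N^*(m)$ be the infimum of $\mathbb EN$ over size-blind closed-loop regimes with $\mathbb EM\le m$. If $m\to\infty$ and $\limsup m/L<1$, then*
$$N^*(m)\sim\frac{L-m}{\log m}.$$
*If $m$ is fixed and large enough, then $N^*(m)$ is of order $L$.*

The mean occupancy under Processor-Sharing is at least of order $L$ (see Remark 1), so that discipline loses an unbounded factor. By (iii), the number of mobile customers can even be kept bounded in mean while the number of static ones remains logarithmic.

For a general law of $S$, define the quantile
$$q(\ell)=\sup\{s\ge0:\ \mathbb P(S\ge s)\ge e^{-\ell}\},\qquad \ell\ge1.$$
It is positive, finite and nondecreasing, and
$$\mathbb P(S>q(\ell))\le e^{-\ell}\le\mathbb P(S\ge q(\ell)). \tag{5}$$
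For $a\ge1$, consider the recursion
$$\ell_0=a,\qquad \ell_{k+1}=\ell_k+\theta a\,q(\ell_k), \tag{6}$$
and put
$$K(a,L)=\min\{k:\ell_k\ge L\},\qquad D_\kappa(L)=\inf_{a\ge1}\{\kappa a+K(a,L)\}.$$

**Theorem 2.** *Assume that $\mathbb E S^p<\infty$ for some $p>1$. For any fixed $0<\eta<1-1/p$ and $\kappa>1$,*
$$D_\eta(L)-O(1)\le V_{\rm aware}\le D_\kappa(L)+O(1). \tag{7}$$
*In particular, $V_{\rm aware}$ is of order $D_1(L)$. If all moments of $S$ are finite, then $V_{\rm aware}\sim D_1(L)$.*

Let $\log^*L$ be the number of times the logarithm must be applied to $L$ to reach a value at most 1.

**Corollary 1.** *The size-aware minimum behaves as follows, where tail conditions refer to $s\to\infty$.*

| Law of $S$ | $V_{\rm aware}$ |
|---|---|
| bounded, with essential supremum $\sigma$ | $\sim 2\sqrt{L/(\theta\sigma)}$ |
| $-\log\mathbb P(S\ge s)\sim(s/\sigma)^\gamma$, $\gamma>1$ | $\sim2\sqrt{L^{g}/(g\theta\sigma)}$, where $g=1-1/\gamma$ |
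| $-\log\mathbb P(S\ge s)\sim s/\sigma$ | $\sim\log L/\log\log L$ |
| $-\log\mathbb P(S\ge s)\sim(s/\sigma)^\gamma$, $0<\gamma<1$ | $\log\log L/\log(1/\gamma)+O(1)$ |
| $-\log\mathbb P(S\ge s)\sim p_0\log s$, $p_0>1$ | $\log^*L+O(1)$ |

In the exponential model of [11], observing the static requirements thus lowers the minimum to about $\log\log(1/\varepsilon)/\log\log\log(1/\varepsilon)$.

### 1.4 Application to finite networks

The rate $L/\log L$ is not an artifact of the fixed-point equation (1). Consider $n\ge2$ cells, each with a unit server and independent exogenous Poisson flows of rates $\alpha$ and $\beta_{\rm ex}$. All requirements are exponential and unobserved. At rate $\theta$, a mobile customer in cell $i$ moves to a cell $j$ drawn with probability $P_{ij}$. Here $P$ is any stochastic matrix with $P_{ii}\le1/2$.

A central controller may schedule all servers from the observed past of the whole network. Write $\bar N$ and $\bar M$ for the occupancies averaged over the cells.

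**Theorem 3.** *(i) Uniformly over $n$, $P$ and all size-blind regimes of the network,*
$$\mathbb E(\bar N+\bar M)\ge(1-o(1))\frac L{\log L}.$$

*(ii) Suppose that $P_{ij}=1/n$ and $n\ge L/\varepsilon$. There is a size-blind discipline, run in each cell without information on the others, under which the network is stable and $\mathbb E(\bar N+\bar M)\sim L/\log L$, uniformly in $n$.*

### 1.5 Organization of paper

Section 2 discusses earlier work. Section 3 proves an inequality valid for all disciplines, then constructs and analyzes the disciplines used for the upper bounds. Theorems 1, 2 and 3 are proved in Sections 4, 5 and 6. The appendices contain a birth-and-death estimate and the proof of Corollary 1.

## 2. Mobility and scheduling in heavy traffic

Our question connects two lines of work.

### 2.1 Logarithmic growth

The closed-loop model is due to Olivier and Simonian [12]. For Processor-Sharing with $\mu=\nu$, Simatos and Simonian [14] proved that $(N,M)/L$ is tight. Their argument rests on the identity $\mathbb P(N=M=0)=\varepsilon$, which is also our starting point.

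Nasri, Simatos and Simonian [11], assuming that a certain asymptotic expansion exists, obtained
$$\mathbb E(N+M)\sim\frac{L}{(1-\varrho)\,(1-\log(1-\varrho))}.$$
The term $-\log(1-\varrho)$ measures how much the static customers help to prevent idleness, and it prompted the present question. Our proofs do not use their assumption.

In a fixed finite network with mobile users, the growth is of order $1/\varepsilon$, as shown by Borst and Simatos [6]. Tsitsiklis and Xu [15] found growth of order $L$ in a different mean-field model, where a fraction of the capacity is pooled. We know of no earlier result on the optimal control of the closed-loop queue, nor of any discipline shown to give it growth $o(L)$.

### 2.2 Safety stocks and size-based disciplines

Keeping work in store so that a server does not starve is a classical idea. Logarithmic safety stocks appear in Harrison [7] and in Bell and Williams [3]. Related ideas are used in size-aware dispatching [16] and in the scheduling of parallelizable jobs [4]. In [3, 7] the stock is negligible compared with the total queue. Here it makes up a leading part of the occupancy, so its exact size matters. Its usefulness also depends on the mobile population, through (1).

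The influence of the tail of $S$ on optimal single-server scheduling is described in [2, 10]. Recovering a number of customers from truncated workloads, as we do in Section 5, is in the spirit of [13], although we use a pathwise induction instead of their integral identity. We also use two standard tools, renovating events [1] and inverse local times [5].

## 3. Preliminary results

### 3.1 An inequality for all disciplines

For $0<s\le\infty$, let $W_s$ be the remaining work of the static customers present whose initial requirement is at most $s$.

**Lemma 1.** *In a closed-loop regime, put $\lambda=\alpha+\beta$ and $x=\varepsilon+\alpha\mathbb E(S;S>s)<1$. Then*
$$\mathbb E\exp\Big(-\frac MA-\lambda W_s\Big)\le(1+A)^{\alpha/\theta}e^{A}\,x\Big(1+\log\frac1x\Big). \tag{8}$$

*Proof.* Let $U(t)\in[0,1]$ be the capacity that is unused or given to static customers with initial requirement above $s$. Its mean is $x$. Let $\tau$ be the first arrival time after 0, which is exponential with rate $\lambda$.

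On $\{M(0)=0\}$ we have $\int_0^\tau U\ge(\tau-W_s(0))^+$. So, for any $T>0$,
$$\frac1\lambda\mathbb E\big(e^{-\lambda W_s};M=0\big)\le\mathbb E\int_0^\tau U(t)\,dt\le xT+\frac{e^{-\lambda T}}\lambda.$$
Choosing $\lambda T=\log(1/x)$ gives
$$\mathbb E\big(e^{-\lambda W_s};M=0\big)\le x\big(1+\log(1/x)\big). \tag{9}$$

Now define $t$ by $e^{-\theta t}=1/(1+A)$, and let $y=1-e^{-\theta t}\ge e^{-1/A}$. Consider the event that no static customer arrives in $(0,t]$ and that, by time $t$, the sojourn times have expired for all mobile customers present at 0 or arriving in $(0,t]$. Given the state at time 0, its probability is
$$e^{-\alpha t}y^{M(0)}e^{-Ay}\ge(1+A)^{-\alpha/\theta}e^{-A}e^{-M(0)/A}.$$
On this event, $M(t)=0$ and $W_s(t)\le W_s(0)$, whatever the discipline. Applying (9) at time $t$ proves (8). ∎

### 3.2 Reserve disciplines

Fix an integer $K\ge0$ and thresholds $s_1,\dots,s_K\ge0$ with $\mathbb P(S\ge s_k)>0$. The *reserve discipline* uses $K$ slots, each holding at most one static customer.

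- Each static arrival draws an independent integer $J$ with $\mathbb P(J=k)=1/(k(k+1))$, $k\ge1$. It gets label $k$ if $J=k\le K$ and its requirement is at least $s_k$. Otherwise it gets label 0.
- A customer with label 0 is *released* at once. A customer with label $k\ge1$ takes slot $k$. The previous occupant, if it is still there, is released.
- Released customers have the highest preemptive priority, and the most recently released is served first. Mobile customers come next, and then slots $1,\dots,K$ in this order.

This discipline idles only when the queue is empty. It is size-blind if all $s_k$ are 0. Customers with label $k\ge1$ arrive at rate
$$r_k=\frac{\alpha\,\mathbb P(S\ge s_k)}{k(k+1)},$$
and their requirements have Laplace transform $\varphi_k(z)=\mathbb E(e^{-zS}\mid S\ge s_k)$.

**Construction.** We use the following independent Poisson processes on the whole time axis:

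- the static arrivals, with their requirements and labels;
- a unit-rate process on $\mathbb R\times(0,\infty)$, whose points of height at most $\beta$ are the mobile arrivals;
- clocks $\mathcal D_j$ of rate $\theta$ for $j\ge1$, each lowering $M$ by one when $M\ge j$;
- a clock $\mathcal D_0$ of rate $\nu$, lowering $M$ by one when the mobile class is in service.

**A dominating queue.** Let $Q^+$ be a stationary preemptive last-come-first-served queue which receives one job at each static arrival. For label 0, the job size is the requirement of the arriving customer. For label $k\ge1$, it is the initial requirement of the preceding customer with label $k$.

Given the arrival times and labels, these sizes are independent, and each has the law of $S$ given its label. So $Q^+$ is an $M/G/1$ queue with load $\varrho$. Its length is geometric with mean $\varrho/(1-\varrho)$ [8].

Start the real queue empty at any time. Each release coincides with the arrival in $Q^+$ of a job at least as large. Under preemptive last-come-first-served, a job leaves when the time elapsed since its arrival first equals its size plus the work that came after it. This departure time is monotone in the sizes. Hence $Q^+$ bounds both the number and the remaining work of released customers, whatever the mobile customers do.

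**Lemma 2.** *For every $\beta>0$, the reserve discipline has a regime with $\mathbb EN\le K+\varrho/(1-\varrho)$. Its probability $\Pi(\beta)$ of being empty is continuous in $\beta$. Starting from an empty queue, the probability of being empty at time $t$ tends to $\Pi(\beta)$.*

*Proof.* Restrict $\beta$ to an arbitrary interval $(0,\beta_1]$. Let $M^+$ be the stationary $M/M/\infty$ queue driven by the arrivals of rate $\beta_1$ and the clocks $\mathcal D_j$, $j\ge1$. Let $W^+(t)$ be the workload of $Q^+$, plus the initial requirements of the latest customers with labels $1,\dots,K$. Any copy of the queue started empty before $t$ has $M(t)\le M^+(t)$ and static work at most $W^+(t)$.

For $w$ large, the event
$$\{M^+(t)=0,\ W^+(t)\le w,\ \text{no static or rate-}\beta_1\text{ arrival in }(t,t+w]\}$$
has positive probability. On it, all these copies are empty at time $t+w$, for all $\beta\le\beta_1$. By ergodicity, it occurs almost surely for a sequence of times tending to $-\infty$. The copies therefore coalesce to a stationary process as their starting time tends to $-\infty$. This gives the regime and the convergence, and $Q^+$ gives the bound on $\mathbb EN$.

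The state at time 0 depends on $\beta$ only through the finitely many potential mobile arrivals since such an event. For fixed $\beta$, almost surely none of them has height exactly $\beta$. Dominated convergence gives the continuity. ∎

### 3.3 Idle probability

The *reduced system* is obtained by discarding customers as soon as they are released. Its mobile population $M^-$ is a birth-and-death process, with birth rate $\theta A$ and death rate $\theta(c+m)$ in state $m\ge1$.

Start the reduced system empty at some time. Run the real queue from any state, with the same clocks and static arrivals, and with at least the same mobile arrivals. Then $M^-\le M$.

By induction on $k$, the work in slot $k$ is also no larger in the reduced system. Indeed, a label-$k$ arrival resets both works to the same value. Moreover, whenever the real slot $k$ is served, the reduced one is served or vacant. Consequently,
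$$\text{the real queue is empty only when the reduced system is empty.} \tag{10}$$
The same argument compares two reduced systems, one of which starts empty.

The process $X_k$ formed by $M^-$ and the works in the first $k$ reduced slots is Markov. Starting from 0, put
$$G_k(z)=\int_0^\infty e^{-zt}\,\mathbb P(X_k(t)=0)\,dt,\qquad z>0.$$

**Lemma 3.** *For $1\le k\le K$,*
$$G_k(z)=G_{k-1}(z+r_k)+\varphi_k\Big(\frac1{G_{k-1}(z+r_k)}\Big)\big[G_{k-1}(z)-G_{k-1}(z+r_k)\big]. \tag{11}$$

*Proof.* Write $G=G_{k-1}$, $r=r_k$, $\chi(t)=\mathbf 1\{X_{k-1}(t)=0\}$ and $I(t)=\int_0^t\chi$. For $u,v\ge0$, let
$$\sigma_u(v)=\inf\{t\ge0:\ I(u+t)-I(u)>v\}.$$
When this time is finite, $X_{k-1}(u+\sigma_u(v))=0$. By the strong Markov property, for each $y>0$ there is $\psi(y)$ such that
$$\mathbb Ee^{-y\sigma_0(v)}=e^{-v\psi(y)},\qquad \mathbb Ee^{-y\sigma_u(v)}=e^{-v\psi(y)}\,\mathbb Ee^{-y\sigma_u(0)}.$$
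A change of variable gives, for $s\ge0$,
$$\int_u^\infty e^{-y(t-u)}\chi(t)\mathbf 1\{I(t)-I(u)\ge s\}\,dt=\int_s^\infty e^{-y\sigma_u(v)}\,dv.$$
Taking expectations with $u=s=0$ shows that $\psi(y)=1/G(y)$. For general $u$ and $s$, the expectation of the left side is therefore
$$e^{-s/G(y)}\int_u^\infty e^{-y(t-u)}\,\mathbb E\chi(t)\,dt. \tag{12}$$

The label-$k$ arrivals are independent of $X_{k-1}$. Conditioning on the last of them before $t$, with requirement $S_k$, we get
$$\mathbb P(X_k(t)=0)=e^{-rt}\mathbb E\chi(t)+\int_0^tre^{-r(t-u)}\,\mathbb P\big(\chi(t)=1,\ I(t)-I(u)\ge S_k\big)\,du.$$
Take Laplace transforms. The first term gives $G(z+r)$. By (12) with $y=z+r$, the second gives
$$\varphi_k\big(1/G(z+r)\big)\int_0^\infty e^{-zt}(1-e^{-rt})\,\mathbb E\chi(t)\,dt .$$
This is (11). ∎

The recursion starts from the following estimate, proved in Appendix A.

**Lemma 4.** *There are constants $A_0>C_0>0$ such that, for $A\ge A_0$ and all $z>0$,*
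$$G_0(z)\le b_0+\frac{\pi_0}z,\qquad\text{where}\quad b_0=\frac1{\theta(A-C_0)},\quad \pi_0=A^{c+1}e^{-A}.$$

In the next statement, and in all upper bounds below, $A$ is a design parameter. It fixes the arrival rate $\theta A$ of the reduced system.

**Proposition 1.** *Let $A\ge A_0$, and define*
$$b_k=b_{k-1}+\frac{\pi_{k-1}}{r_k},\qquad \pi_k=\pi_{k-1}\,\varphi_k(1/b_k). \tag{13}$$
*Then $G_k(z)\le b_k+\pi_k/z$ for all $z>0$ and $k\le K$. If $\pi_K<\varepsilon$, then equation (1) has a solution for the reserve discipline, and every solution satisfies*
$$\mathbb EM\le A,\qquad \mathbb EN\le K+\frac\varrho{1-\varrho}.$$

*Proof.* Assume the bound for $k-1$. Then $G_{k-1}(z+r_k)\le b_k$. The coefficient $\phi=\varphi_k(1/G_{k-1}(z+r_k))$ in (11) is thus at most $\varphi_k(1/b_k)$, and
$$G_k(z)\le(1-\phi)b_k+\phi\,(b_{k-1}+\pi_{k-1}/z)\le b_k+\pi_k/z.$$

By (10) and Lemma 2, for every $\beta\ge\theta A$,
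$$\Pi(\beta)\le\liminf_{z\to0}zG_K(z)\le\pi_K<\varepsilon.$$
By (2), equation (1) is equivalent to $\Pi(\beta)=\varepsilon$, and $\Pi(\beta_{\rm ex})\ge\varepsilon$. A solution exists by continuity. Every solution has $\mathbb EM\le\beta/\theta<A$, and Lemma 2 bounds $\mathbb EN$. ∎

## 4. Proof of Theorem 1

Put $\Lambda=\log L$, $h(a)=\log(\theta a/\mu)$ and $f(a)=a+(L-a)/h(a)$.

**(A) The minimum of $f$.** For $\sqrt L\le a\le L$, write $a=yL/\Lambda^2$. We have $h(a)\ge\Lambda/3$. By convexity, $1/h\ge1/\Lambda-(h-\Lambda)/\Lambda^2$. Since $f=L/h+a(1-1/h)$, it follows that
$$f(a)\ge\frac L\Lambda+\frac L{\Lambda^2}\Big[2\log\Lambda+\log\frac\mu\theta+\Big(1-\frac3\Lambda\Big)y-\log y\Big]. \tag{14}$$
The sum of the last two terms in the bracket has minimum $1+o(1)$, and it can be $1+o(1)$ only if $y\to1$. At $y=1$, the two sides of (14) differ by $o(L/\Lambda^2)$. So $\min f$ has the expansion in (4).

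**(B) Upper bound.** Take all $s_k=0$. Then $r_k=\alpha/(k(k+1))$ and $\varphi_k(z)\le\mu/z$. Let $C_1=C_0+1$ and $b=1/(\theta(A-C_1))$. We claim that, for $A$ larger than a constant and all $k$,
$$b_k\le b,\qquad \pi_k\le\pi_0(\mu b)^k=A^{c+1}e^{-A-k\,h(A-C_1)}. \tag{15}$$
We may assume $\mu b\le1/2$. If (15) holds for indices below $k$, then
$$b_k-b_0\le\frac{\pi_0}\alpha\sum_{j\ge1}j(j+1)2^{1-j}=\frac{16\pi_0}\alpha\le\frac1{\theta A^2}\le b-b_0.$$
The bound on $\pi_k$ now follows from (13).

Let $a$ minimize $f$, and take $A=a+C_1$. Let $K$ be the least integer greater than $(L-a+(c+1)\log A)/h(a)$. Then $\pi_K<\varepsilon$. Since $\log A=O(h(a))$, Proposition 1 gives $V_{\rm blind}\le f(a)+C$.

**(C) Lower bound.** In a size-blind closed-loop regime,
$$\mathbb E(e^{-\lambda W_\infty}\mid N,M)=(1+\lambda/\mu)^{-N}=e^{-Nh(a)},\qquad\text{where } a=A+\frac{\alpha+\mu}\theta .$$
Apply Jensen's inequality to (8) with $s=\infty$, and use $\mathbb EM\le A$. This gives
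$$A+h(a)\,\mathbb EN\ge L-\log(1+L)-\frac\alpha\theta\log(1+A)-1. \tag{16}$$

By (B), we need only consider regimes with $\mathbb E(N+M)\le(1+o(1))L/\Lambda$. For these, (16) forces $h(a)\ge(1-o(1))\Lambda$, so that $\sqrt L\le a\le L$. Dividing (16) by $h(a)$ gives $\mathbb EN\ge(L-a)/h(a)-C$. Since $\mathbb EM\ge a-C$, we obtain
$$\mathbb E(N+M)\ge f(a)-C.$$
This proves (i). For the regimes in (ii), the same inequality and (14) force $y\to1$. Hence $\mathbb EM\sim L/\Lambda^2$, and then $\mathbb EN\sim L/\Lambda$.

**(D) The trade-off.** If $\mathbb EM\le m$, then $A\le m+c$ and (16) applies. Conversely, use (15) with $A=m$ and Proposition 1. For $C\le m\le L$, the two bounds read
$$\frac{L-m-C\log L}{h(m+C)}\le N^*(m)\le\frac{L-m+(c+1)\log m}{h(m-C_1)}+C.$$
This proves (iii). ∎

**Remark 1.** For completeness, we check that Processor-Sharing has $\mathbb E(N+M)\ge L/C$, as indicated in [14].

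Put $T=4(\mathbb EN+A)$. Let $M'(t)$ count the mobile customers, present at 0 or arriving later, whose sojourn time has not expired. Then $M\le M'$ and $\mathbb EM'(t)\le A$. By Markov's inequality, with probability at least $1/2$,
$$N(0)+\frac1T\int_0^TM'(t)\,dt\le T\qquad\text{and}\qquad M'(T)\le4A.$$

Suppose also that no static customer arrives in $(0,T]$, and that all $N(0)$ remaining requirements are below 1. This has conditional probability at least $e^{-CT}$. By Jensen's inequality, a static customer present throughout $[0,T]$ would receive service at least 1. Hence $N(T)=0$.

Thus $\mathbb P(N=0,M\le4A)\ge e^{-CT}/2$. Inequality (8) with $s=\infty$ now gives $T\ge L/C$.

## 5. Proof of Theorem 2

**(A) Upper bound.** Fix $a\ge1$, with the sequence $(\ell_k)$ of (6). Take $K=K(a,L)$ and $s_k=q(\ell_{k-1})$. By (5),
$$r_k\ge\frac{\alpha e^{-\ell_{k-1}}}{k(k+1)},\qquad \varphi_k(z)\le e^{-zs_k}.$$

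Set $a'=a+C'\log(2a)$ and $A=a'+C''\log(2a')$. For large enough constants $C'$ and $C''$, independent of $a$, we have
$$a'\ge a+1,\qquad A\ge A_0,\qquad b_0\le\frac1{\theta(a'+1)},\qquad \pi_0\le e^{-a'}.$$
We claim that, for $k\le K$,
$$b_k\le\frac1{\theta a'},\qquad \pi_k\le e^{-(a'/a)\ell_k}. \tag{17}$$

This holds for $k=0$. Assume it for indices below $k$. Since $\ell_{j-1}/a\ge1+(j-1)\theta q(1)$,
$$b_k-b_0\le\frac1\alpha\sum_{j=1}^kj(j+1)e^{-(a'-a)\ell_{j-1}/a}\le Ce^{-(a'-a)}=C(2a)^{-C'},$$
where $C$ does not depend on $C'$. For $C'$ large, the right side is at most $1/(\theta a'(a'+1))$, which gives the bound on $b_k$. Then $\pi_k\le\pi_{k-1}e^{-\theta a's_k}$, and (6) gives the bound on $\pi_k$.

In particular $\pi_K<e^{-L}$. By Proposition 1,
$$V_{\rm aware}\le a+C\log(2a)+K(a,L)\le\kappa a+K(a,L)+O(1),$$
uniformly in $a\ge1$.

**(B) Lower bound.** Consider any closed-loop regime, and fix $\eta<\eta_1<\eta_2<1-1/p$. For an integer $1\le j\le L$, Hölder's inequality and (5) give
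$$\varepsilon+\alpha\mathbb E(S;S>q(j))\le Ce^{-(1-1/p)j}.$$
With $s=q(j)$, the right side of (8) is therefore at most $C(1+A)^{\alpha/\theta}e^{A-\eta_2j}$. Define the random variable
$$\Delta=\max\Big\{A,\ \max_{1\le j\le L}\big(\eta_1j-\lambda W_{q(j)}\big)\Big\}.$$
Summing over $j$ gives $\mathbb Ee^{\Delta-M/A}\le C(1+A)^{\alpha/\theta}e^A$. By Jensen's inequality,
$$\mathbb E\Delta\le A+C\log(2+A). \tag{18}$$

Put $a^*=(\Delta+2+\alpha/\theta)/\eta_1$, so that $a^*\ge1$ and $\lambda\le\eta_1\theta a^*$. For real $\ell\in[1,L]$, taking $j=\lfloor\ell\rfloor$ gives $\eta_1\ell\le1+\Delta+\lambda W_{q(\ell)}$. Hence
$$\ell<a^*\big(1+\theta W_{q(\ell)}\big),\qquad 1\le\ell\le L. \tag{19}$$

Run recursion (6) with $a=a^*$, so that
$$\ell_k=a^*\Big(1+\theta\sum_{i<k}q(\ell_i)\Big).$$
We claim that, whenever $\ell_k<L$, at least $k+1$ of the static customers present have initial requirement at most $q(\ell_k)$.

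Assume this for all $i<k$. The $(i+1)$-th smallest initial requirement is then at most $q(\ell_i)$ for each $i<k$. If the claim failed for $k$, we would have $W_{q(\ell_k)}\le\sum_{i<k}q(\ell_i)$. This contradicts (19) at $\ell=\ell_k$. The argument also covers $k=0$, where the sum is empty.

It follows that $N\ge K(a^*,L)$ almost surely, so $N+\eta a^*\ge D_\eta(L)$. Since $\eta<\eta_1$, (18) gives
$$\eta\,\mathbb Ea^*\le A+C\le\mathbb EM+C.$$
This proves (7).

Finally, $D_\eta\ge\eta D_1$ and $D_\kappa\le\kappa D_1$. Also $D_1(L)\to\infty$, because $K(a,L)$ is nonincreasing in $a$ and tends to infinity with $L$. If all moments are finite, $\eta$ and $\kappa$ can be taken arbitrarily close to 1. ∎

## 6. Proof of Theorem 3

Part (i) follows from the next lemma, applied to any sequence of regimes that would violate it.

**Lemma 5.** *Along any sequence of networks and size-blind regimes with $\varepsilon\to0$ and $\mathbb E\bar M=o(L)$, we have $\mathbb E\bar N\ge(1-o(1))L/\log L$.*

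*Proof.* By flow balance, the mean unused capacity averaged over the cells is $\varepsilon$. Suppose that $\mathbb E\bar N\le(1-2\delta)L/\log L$ along a subsequence, for some $0<\delta<1/2$.

Take the mobile customers present at time 0 or arriving in $(0,3]$, and extend their trajectories beyond service completion. These trajectories do not depend on the scheduling after time 0. Let $H_i$ be the expected number of them that visit cell $i$ during $[1,3]$, given the observed past at time 0.

A trajectory visits on average at most $1+2\theta$ cells during $[1,3]$. For a uniformly chosen cell $I$, therefore,
$$\mathbb EH_I\le(1+2\theta)(\mathbb E\bar M+3\beta_{\rm ex})=o(L).$$
By Markov's inequality, with probability at least $\delta/2$,
$$N_I(0)\le(1-\delta)\frac L{\log L}\qquad\text{and}\qquad H_I\le\frac2\delta\,\mathbb EH_I=o(L). \tag{20}$$

Given the observed past, the following three events are independent.

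- *No trajectory visits cell $i$ during $[1,3]$.* Since $P_{ii}\le1/2$, each initial customer avoids the cell with probability at least $e^{-3\theta}\min(1,\theta/2)$. The number of visitors among the new customers is Poisson. So this event has probability at least $e^{-CH_i}$.
- *No static customer arrives in cell $i$ during $(0,3]$.* This has probability $e^{-3\alpha}$.
- *The static work in cell $i$ at time 0 is at most 1.* This has probability at least $e^{-\mu}\mu^{N_i(0)}/N_i(0)!$.

On their intersection, cell $i$ leaves at least one unit of service unused during $[1,3]$. With (20), this gives $2\varepsilon\ge e^{-(1-\delta+o(1))L}$, a contradiction. ∎

We now prove (ii). Take $A=L/\log^2L$ and all $s_k=0$. By (15), we can choose $K\sim L/\log L$ such that $b_K\le1/50$ and $\pi_K\le\varepsilon/50$. Run this reserve discipline in every cell, starting from an empty network.

**(A) Coupling with independent reduced systems.** Give each cell an independent copy of the Poisson processes of Section 3.2, with $\beta=\theta A$. We call the points of its rate-$\theta A$ process *calls*.

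Mobile customers are either tagged or untagged, and exogenous arrivals are untagged. Let $U$ be the number of untagged customers in the network. They move as follows.

- At a call of cell $i$, if $U\ge nA$, a uniformly chosen untagged customer moves to $i$ and becomes tagged.
- In addition, each untagged customer moves to each cell, and stays untagged, at rate $\theta/n-\theta A/U$ if $U\ge nA$, and at rate $\theta/n$ otherwise.
- At a point of clock $\mathcal D_j$, $j\ge1$, in a cell with at least $j$ tagged customers, one of them, chosen uniformly, moves to a uniform cell and becomes untagged.

Clock $\mathcal D_0$ removes a mobile customer whenever that class is in service. Every mobile customer moves to every cell at rate $\theta/n$, so this construction has the law of the network.

The number of tagged customers in cell $i$ is at most the length $M_i^+$ of the stationary $M/M/\infty$ queue driven by its calls and clocks. The number of released customers is at most the length of $Q_i^+$.

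Suppose that $U\ge nA$ throughout $(u,t]$. Then every call in this interval is answered. So the tagged customers of each cell dominate the mobile population of its reduced system started empty at time $u$, and comparison (10) holds. Let $J(u,t)$ be the time that these reduced systems spend empty during $(u,t]$, averaged over the cells. It is an average of $n$ independent variables.

**(B) A pathwise bound.** Put $Z=\bar N/\mu+\bar M/\nu$. Its drift is the fraction of empty cells minus $\varepsilon$. Let $\mathcal M$ be its martingale part.

Fix an integer $t\ge1$. Let $u$ be the least integer in $[1,t]$ such that $U\ge nA$ throughout $(u,t]$; the value $u=t$ always qualifies. Then $U<nA$ at some time in $[u-1,u]$. It follows that $Z(u)\le K/\mu+A/\nu+B_u$, where
$$B_u=\frac1n\sum_{i=1}^n\Big(\frac{M_i^+(u-1)+Y_{i,u}}\nu+\frac{Q_i^+(u)}\mu\Big).$$
Here $Y_{i,u}$ counts the calls and exogenous mobile arrivals of cell $i$ during $[u-1,u]$. Therefore
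$$Z(t)\le\frac K\mu+\frac A\nu+\max_{1\le u\le t}\Big[B_u+J(u,t)+\mathcal M(t)-\mathcal M(u)-\varepsilon(t-u)\Big]. \tag{21}$$

**(C) Exponential moments.** Let $\zeta=\delta_0\varepsilon$, where $\delta_0\in(0,1]$ is a small constant, and let $u$ be deterministic.

The summands of $B_u$ are independent. Each consists of a Poisson variable with mean $O(A)$ and an independent geometric variable. Hence
$$\mathbb Ee^{\zeta nB_u}\le e^{C\zeta nA}.$$

The process $nZ$ has bounded jumps, which occur at total rate at most $Cn$. For $\delta_0$ small,
$$\mathbb Ee^{\zeta n(\mathcal M(t)-\mathcal M(u))}\le e^{C\zeta^2n(t-u)}\le e^{\zeta n\varepsilon(t-u)/4}.$$

Let $I_0$ be the time that one reduced system, started empty, spends empty during $[0,1/\varepsilon]$. By Proposition 1,
$$\mathbb EI_0\le e\,G_K(\varepsilon)\le e\,(b_K+\pi_K/\varepsilon)\le1/8.$$
Since $\zeta I_0\le1$, we get $\mathbb Ee^{\zeta I_0}\le1+2\zeta\,\mathbb EI_0\le e^{\zeta/4}$. Restarting the system empty every $1/\varepsilon$ time units can only increase its empty time. Thus
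$$\mathbb Ee^{\zeta nJ(u,t)}\le e^{\zeta n(1+\varepsilon(t-u))/4}.$$

Put $\xi=\zeta n/3$, and write $\Xi_u$ for the bracket in (21). Hölder's inequality gives
$$\mathbb Ee^{\xi\Xi_u}\le e^{\xi(CA-\varepsilon(t-u)/2)}.$$
Summing over $u$ and applying Jensen's inequality, we obtain
$$\mathbb EZ(t)\le\frac K\mu+CA+\frac1\xi\log\Big(1+\frac2{\xi\varepsilon}\Big).$$
For $n\ge L/\varepsilon$ we have $\xi\ge\delta_0L/3$, so the last term is bounded.

**(D) Stationary bound.** The numbers of released and mobile customers, together with the sets of occupied slots, form a countable Markov chain. It can reach the empty state from every state. The bound on $\mathbb EZ(t)$ makes it positive recurrent. By Fatou's lemma, in stationarity,
$$\frac{\mathbb E\bar N}\mu+\frac{\mathbb E\bar M}\nu\le\frac K\mu+CA. \tag{22}$$

In particular $\mathbb E\bar M=o(L)$, so Lemma 5 gives $\mathbb E\bar N\ge(1-o(1))K$. Since $A=o(K)$, (22) now yields $\mathbb E\bar N\sim K$ and $\mathbb E\bar M=o(K)$. ∎

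## 7. Conclusion

Logarithmic growth is the best possible for a closed-loop queue with mobile customers only. Once a fixed positive part of the load is static, the server can keep some of it in reserve and do strictly better. In the exponential size-blind model, the minimum is equivalent to $L/\log L$, whatever the values of $\varrho$, $\mu$, $\nu$ and $\theta$.

Our criterion is the mean occupancy. The few customers placed in high-numbered slots wait for a long time, and constraints on individual delays would lead to a different problem. For finite networks, we have matched the lower bound only for uniform moves and $n\ge L/\varepsilon$. Whether it can be attained on a planar grid of cells remains open.

## Appendix A. Proof of Lemma 4

Put $m=\lfloor A\rfloor$ and $t_j=\prod_{i=1}^j(c+i)/A$, with $t_0=1$. By Stirling's formula, $t_m\le CA^{c+1/2}e^{-A}$. The sequence $(t_j)$ is log-convex, so $t_j\le\max(t_2,t_m)=O(A^{-2})$ for $2\le j\le m$. Hence $\sum_{j<m}t_j\le1+C/A$.

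From state 1, the process $M^-$ reaches $m$ before 0 with probability $1/\sum_{j<m}t_j$. Starting from 0, its expected time at 0 before it reaches $m$ is therefore
$$\frac1{\theta A}\sum_{j<m}t_j\le\frac1{\theta(A-C_0)}=b_0,$$
for a suitable constant $C_0$.

The stationary law $\varpi$ of $M^-$ is proportional to $(1/t_j)$, so $\varpi(0)\le t_m$. It is dominated by the Poisson law with mean $A$, so $\varpi([0,m])\ge1/3$ for large $A$. By stochastic monotonicity, for every $t$,
$$\mathbb P_m(M^-(t)=0)\le\frac{\varpi(0)}{\varpi([0,m])}\le3t_m\le\pi_0$$
when $A$ is large. Splitting the integral that defines $G_0$ at the hitting time of $m$ proves the lemma. ∎

## Appendix B. Proof of Corollary 1

In the first four rows, all moments of $S$ are finite. In the last row, those of order below $p_0$ are finite. So Theorem 2 applies, and it remains to study (6).

**(a) First two rows.** Here $q(\ell)\sim\sigma\ell^{1-g}$, with $g=1$ in the bounded case. Take $a=\sqrt{L^g/(g\theta\sigma)}$.

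Each step raises $\ell_k^g$ by at least $\min(a,\ell_k^g)/C$. So $\ell_k^g$ exceeds $L^{3g/4}$ after $O(\log L+L^{g/4})=o(a)$ steps. From then on, $\ell_{k+1}/\ell_k=1+o(1)$ and each step raises $\ell_k^g$ by $(1+o(1))g\theta\sigma a$, uniformly in $k$. Thus $D_1(L)\le(2+o(1))a$.

For the lower bound we may assume $a=O(L^{g/2})$. By concavity,
$$\ell_{k+1}^g-\ell_k^g\le g\theta a\,q(\ell_k)\,\ell_k^{g-1}.$$
The right side is always at most $Ca$, which rules out $a\le L^{g/4}$. For larger $a$, it is at most $(1+o(1))g\theta\sigma a$. Hence
$$a+K(a,L)\ge a+(1-o(1))\frac{L^g}{g\theta\sigma a}\ge(2-o(1))\sqrt{\frac{L^g}{g\theta\sigma}}.$$

**(b) Third row.** Here $1+a/C\le\ell_{k+1}/\ell_k\le1+Ca$. Taking $a=\log L/(\log\log L)^2$ gives the upper bound. For the lower bound we may assume $a\le\log L$. Then
$$K(a,L)\ge\frac{\log(L/a)}{\log(1+Ca)}\ge(1-o(1))\frac{\log L}{\log\log L}.$$

**(c) Fourth row.** Here $a\ell_k^{1/\gamma}/C\le\ell_{k+1}\le Ca\ell_k^{1/\gamma}$. For a large fixed $a$, the first inequality gives $\log\ell_k\ge\gamma^{-k}$. For every $a\ge1$, the second gives $\log\ell_k\le C\gamma^{-k}\log(3a)$. Since $\log\log(3a)=o(a)$, it follows that, for every $\kappa>0$,
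$$D_\kappa(L)=\frac{\log\log L}{\log(1/\gamma)}+O(1).$$

**(d) Last row.** Here $\log q(\ell)\sim\ell/p_0$. Since $a\le\ell_k$, there is $C\ge2$ with $\ell_{k+1}\le e^{C\ell_k}$ for all $a\ge1$. The sequence $v_k=2C\ell_k$ then satisfies $v_{k+1}\le e^{v_k}$. Hence
$$K(a,L)\ge\log^*L-\log^*a-O(1).$$

For a large fixed $a$, the sequence $v_k=\ell_k/(2p_0)$ satisfies $v_{k+1}\ge e^{v_k}$, so $K(a,L)\le\log^*L+O(1)$. Therefore $D_\kappa(L)=\log^*L+O(1)$ for every $\kappa>0$. ∎
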